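# Optimal Prompt-Aware Diversity Guidance: Tractable for Conditional-Vendi up to Strength 1/4, Hard for Conditional-RKE at Every Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conditional-Vendi and Conditional-RKE scores are used to steer prompt-guided generators toward diverse outputs. We ask whether such guidance can efficiently attain the best trade-off between diversity and fidelity to the model. For $n$ prompts, with fidelity measured by KL divergence, the optimum at strength $\beta$ reweights the model by the $\beta n$-th power of the score. We study the procedure that repeatedly regenerates one output from its exactly reweighted conditional law.

For the untruncated Conditional-Vendi score and $\beta\le 1/4$, this procedure has spectral gap at least $1/(16n)$, for every model, prompt list and pair of normalized kernels. Raising the strength gradually samples the optimum in $\tilde O(n^{3/2})$ steps, independently of the feature dimensions. For Conditional-RKE, at every fixed $\beta>0$, the gap can be exponentially small. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time sampler then comes within a certain constant $\varepsilon(\beta)>0$ of the optimal objective on all instances. The same lower bounds hold for Conditional-Vendi above an absolute strength. The positive result rests on a spectral gap criterion that counts only the interactions present in a configuration, together with a sum rule for von Neumann entropy.

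## 1 Introduction

Jalali et al. (2026) introduced the Conditional-Vendi and Conditional-RKE scores to measure the diversity that a generator adds to its prompts. They also used the scores for guidance, pushing each new output in a direction that raises the score of the batch. Their theory concerns evaluation, and it favors Conditional-RKE. That score is cheaper to compute and has an estimation bound free of the feature dimensions, whereas their bound for Conditional-Vendi grows with the product of the two dimensions.

Guidance raises a different question. A user who accepts a given deviation from the model wants the most diverse batch available at that deviation. The optimal batch law is easy to write down, but it couples all $n$ outputs through the spectrum of an $n\times n$ matrix. The model may be highly multimodal, and in practice $n$ is smaller than the joint feature dimension. Neither log-concavity nor a large-sample limit is therefore available. Can guidance reach this optimum in reasonable time?

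We show that the answer depends on the score, and that here Conditional-Vendi has the advantage. Under von Neumann entropy, two outputs interact weakly whenever many other outputs resemble them. A suitably weighted sum of the interactions of any one output is at most one, in every batch. The order-2 entropy behind Conditional-RKE has no such budget, and many weak interactions can combine into a hard constraint.

Our contributions are as follows:

- We prove dimension-free convergence of exact, untruncated Conditional-Vendi guidance to the optimal batch law for strengths $\beta\le1/4$. The spectral gap has the optimal order $1/n$.
- We give a general spectral gap criterion which applies when Dobrushin's worst-case influence sums are unbounded.
- We prove that optimal Conditional-RKE guidance is, in the worst case, exponentially slow to mix and NP-hard to approximate at every fixed positive strength.
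- We prove both lower bounds for Conditional-Vendi at sufficiently large strength, so the constant $1/4$ can be improved by at most a constant factor.

## 2 Related Work

**Entropy-based diversity scores.** The Vendi score (Friedman and Dieng, 2023) and RKE score (Jalali et al., 2023) are exponentials of kernel entropies. Their conditional versions (Jalali et al., 2026) use the matrix-based conditional entropy of Giraldo et al. (2014). Finite-sample behavior is studied by Ospanov and Farnia (2025) and Farnia et al. (2026). Bilmes et al. (2026) study log-Vendi as a submodular function. Submodularity gives the sign of the interaction between two outputs, and our proof needs a bound on its size.

**Diversity guidance.** Vendi-based repulsion has been applied to molecular simulation (Pasarkar et al., 2023) and image generation (Askari Hemmat et al., 2024). SPARKE (Jalali et al., 2025) guides with Conditional-RKE for scalability. Particle guidance (Corso et al., 2024) targets a product law reweighted by a joint potential, a viewpoint that we adopt. Vinograd et al. (2026) study guidance that preserves marginals. We know of no earlier dimension-free mixing bound for Vendi-weighted batch laws over arbitrary generators.

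**Sampling from interacting systems.** Rapid mixing is known for determinantal distributions (Anari et al., 2016) and, more generally, for strongly log-concave ones (Anari et al., 2019). Those results use properties of generating polynomials. Dobrushin-type criteria (Dobrushin, 1968; Hayes, 2006) maximize each pairwise influence separately, and can fail here at every positive strength (Section 5). We use the method of squaring the generator (Knabe, 1988; Boudou et al., 2006), adding a two-site inequality with configuration-dependent weights. Koehler et al. (2022) prove hardness for Ising models with a large negative eigenvalue. Our Conditional-RKE instances must instead work with arbitrarily small pairwise couplings.

## 3 Preliminaries

### 3.1 Prompts, outputs and scores

An *instance* consists of prompts $t_1,\dots,t_n$ with $n\ge2$, output laws $P_i=P_{X|T=t_i}$, and measurable positive semidefinite (PSD) kernels with $k_{\mathcal X}(x,x)=k_{\mathcal T}(t,t)=1$. The unguided batch $x=(x_1,\dots,x_n)$ has law $P=P_1\otimes\cdots\otimes P_n$. Let $K_X,K_T$ be the kernel matrices and $K=K_X\odot K_T$ their entrywise product. With $H(M)=-\operatorname{Tr}(M\log M)$ and natural logarithms,

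$$
\text{Conditional-Vendi}(x)=e^{H(K/n)-H(K_T/n)},\qquad
\text{Conditional-RKE}(x)=\frac{\|K_T\|_F^2}{\|K\|_F^2}.
$$

For $A\subseteq[n]$, let $K_A$ be the principal submatrix and put $F_A=\operatorname{Tr}(K_A\log K_A)$. We abbreviate $F_{[n]}$, $F_{[n]\setminus\{i\}}$ and $F_{[n]\setminus\{i,j\}}$ to $F$, $F_{-i}$ and $F_{-ij}$. Then $H(K/n)=\log n-F/n$, and $0\le F\le n\log n$.

### 3.2 Spectral gap

Given a law $\pi$ on batches, consider the chain that picks a uniformly random index and resamples that output from its conditional law. Its spectral gap is

$$
\operatorname{gap}(\pi)=\inf_{\varphi}\frac{\frac1n\sum_i\mathbb E_\pi\operatorname{Var}(\varphi\mid x_{-i})}{\operatorname{Var}_\pi\varphi},
$$

over nonconstant $\varphi\in L^2(\pi)$. The transition operator is an average of orthogonal projections. Hence $k$ steps multiply the $\chi^2$-divergence from $\pi$ by at most $e^{-2k\operatorname{gap}(\pi)}$. Functions of one output show that the gap is at most $1/n$, unless the batch is deterministic.

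## 4 Optimal Prompt-Aware Guidance

For either score $S$, a strength $\beta>0$ and a batch law $Q$, define

$$
J_\beta(Q)=\mathbb E_Q\log S-\frac{1}{\beta n}\operatorname{KL}(Q\|P),\qquad
\pi_\beta(dx)\propto S(x)^{\beta n}P(dx).
$$

The Gibbs variational identity reads

$$
J_\beta(\pi_\beta)-J_\beta(Q)=\frac{1}{\beta n}\operatorname{KL}(Q\|\pi_\beta).\tag{1}
$$

Thus $\pi_\beta$ has the largest expected log-score among all laws that are no farther from $P$ in KL divergence. For Conditional-Vendi, $\pi_\beta\propto e^{-\beta F}P$.

**Guided steps.** A *guided step* at index $i$ draws $x_i$ from the law proportional to $S(x)^{\beta n}P_i(dx_i)$, with the other outputs fixed. For smooth densities, this adds a positive multiple of $\nabla_{x_i}S$ to the gradient of the log-density. It is the exact-reweighting counterpart of the gradient update of Jalali et al. (2026).

*One-pass guidance* generates $x_1,\dots,x_n$ in order, drawing $x_i$ by a guided step for the batch of the first $i$ prompts. *Repeated guidance* starts from $P$ and performs guided steps at uniformly random indices. It is the chain of Section 3.2 for $\pi_\beta$.

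**Proposition 1.** *For Conditional-Vendi, every instance and every $\beta>0$:*

*(a) A guided step can be simulated exactly with at most $(en)^\beta$ expected samples from $P_i$, and one score evaluation per sample.*

*(b) The law $Q$ of one-pass guidance satisfies $J_\beta(Q)\ge J_\beta(\pi_\beta)-\log4$.*

One pass can lose a constant at every strength. Let $k_{\mathcal T}\equiv1$, let the first prompt give orthogonal outputs $u,v$ with equal probability, and let the second always give $u$. The optimum favors $v$ for the first prompt, while one pass does not. Mutually orthogonal copies of this pair have the same positive loss for every even $n$.

## 5 Convergence of Conditional-Vendi Guidance

**Dimension-free convergence.** Repeated guidance removes this loss. All proofs are in the Appendix.

**Theorem 1.** *For Conditional-Vendi, every instance and every $0<\beta\le1/4$:*

*(a) $\operatorname{gap}(\pi_\beta)\ge 1/(16n)$.*

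*(b) The law $Q_k$ after $k$ steps of repeated guidance satisfies*
$$\operatorname{KL}(Q_k\|\pi_\beta)\le n^{\beta n}e^{-k/(8n)}.$$

*(c) For $0<\varepsilon<1$, raising the strength from $0$ to $\beta$ in equal stages gives a batch within total variation distance $\varepsilon$ of $\pi_\beta$ after $O(n^{3/2}\log n\,\log(n/\varepsilon))$ guided steps. The implied constant is absolute.*

By Proposition 1(a), the sampler in (c) uses $\tilde O(n^{3/2+\beta})$ expected calls to the unguided model. It needs no densities or gradients.

**A constant strength can change the batch completely.** Let $k_{\mathcal T}\equiv1$. Each prompt returns its own private output with probability $p=n^{-\beta/2}$, and otherwise returns one common output. Distinct outputs are orthogonal. If $k$ outputs are common, the log-score is $\log n-(k\log k)/n$.

Without guidance, $k\ge n-2pn$ with high probability, so the score tends to $1$. Under $\pi_\beta$, the probability of $k$ common outputs is at most $2^n(k/\sqrt n)^{-\beta k}$ times the probability of none. Hence $k=o(n)$ with high probability, and the score is $n^{1-o(1)}$.

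In this example, when all remaining outputs are private, one output changes the conditional law of another by order $p$. Dobrushin's influence sum is therefore at least of order $np$, which diverges.

**A criterion based on interactions that are present.** These large influences cannot all occur in one batch. The following criterion exploits that fact by summing over $j$ before maximizing over $x$.

**Proposition 2.** *Let $\pi$ have a density $\psi$, bounded above and away from zero, with respect to a product probability measure. Suppose that nonnegative measurable functions $g_{ij}=g_{ji}$ and $a_{ij}$, for $i\ne j$, satisfy:*

1. *$(1+g_{ij})\psi$ is a function of $x_{-i}$ times a function of $x_{-j}$;*
2. *$g_{ij}(x)\le\rho\sqrt{a_{ij}(x)a_{ji}(x)}$ for every $x$, with a constant $\rho\ge 0$;*
3. *$\sum_{j\ne i}a_{ij}(x)\le1$ for every $i$ and $x$.*

*If $\rho+\frac32\rho^2<1$, then $\operatorname{gap}(\pi)\ge(1-\rho-\frac32\rho^2)/n$.*

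**A sum rule for von Neumann entropy.** The required weights are squared ridge regression coefficients, integrated over the ridge parameter.

**Proposition 3.** *Let $K$ be PSD with unit diagonal, and let $G(s)=(K+sI)^{-1}$. For $i\ne j$ define*

$$
f_{ij}=F-F_{-i}-F_{-j}+F_{-ij},\qquad
a_{ij}=\int_0^\infty\Big(\frac{G_{ij}(s)}{G_{ii}(s)}\Big)^2ds.
$$

*Then*

$$
\sum_{j\ne i}a_{ij}\le1,\qquad
0\le f_{ij}\le\min\Big\{2\log2,\ \tfrac74\sqrt{a_{ij}a_{ji}}\Big\}.
$$

## 6 Hardness of Conditional-RKE Guidance

A *finite instance* lists at most three equiprobable output vectors per prompt and uses the cosine kernel on outputs. In our constructions all prompts share one embedding, so $k_{\mathcal T}\equiv1$, although their output laws differ. The lower bounds therefore also apply when such batches are guided with the unconditional scores.

**Theorem 2.** *For Conditional-RKE and every $\beta>0$, there is $\varepsilon=\varepsilon(\beta)>0$ such that:*

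*(a) For infinitely many $n$, some finite instance has $\operatorname{gap}(\pi_\beta)\le e^{-\varepsilon n}$.*

*(b) Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm produces, on every finite instance, a batch whose law $Q$ satisfies $J_\beta(Q)\ge J_\beta(\pi_\beta)-\varepsilon$.*

The construction uses groups of outputs that almost cancel any displacement in one feature direction. Because outputs are discrete, the cancellation leaves a small periodic potential. A block of $O(q)$ outputs can be exposed to $q^2$ such potentials at once. Their total effect then exceeds the entropy of the block, however small $\beta$ is, and forces the block to represent a Boolean variable.

**Theorem 3.** *There is an absolute constant $\beta_1$ such that both conclusions of Theorem 2 hold for Conditional-Vendi at every $\beta\ge\beta_1$.*

## 7 Conclusion and Limitations

Conditional-Vendi admits efficient optimal guidance over a range of strengths that does not depend on the model, kernels or batch size. Unless $\mathrm{NP}=\mathrm{RP}$, Conditional-RKE admits no such range.

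We do not locate the transition between $1/4$ and $\beta_1$. Theorem 1 concerns exact guided steps and the untruncated score. It does not bound the error of gradient updates to noisy latents, and it does not cover truncation below $n$ eigenvalues. The lower bounds are worst-case statements, and $\varepsilon(\beta)$ is very small when $\beta$ is small. They do not predict failure on typical data. We report no experiments.

---

# Supplementary Materials

## A Proofs for Sections 4 and 5

### A.1 Auxiliary Lemmas

**Lemma 1 (two-site inequality).** *Let $(X,Y)$ have law $\nu$, and let $0\le g\le1$ be such that $(1+g)\nu$ is proportional to a product measure. For $\varphi\in L^2(\nu)$, put $A=\varphi-\mathbb E[\varphi\mid Y]$ and $B=\varphi-\mathbb E[\varphi\mid X]$. Then*

$$
\mathbb E[AB]\ge-\mathbb E\Big[g|AB|+\tfrac34g^2(A^2+B^2)\Big].
$$

*Proof.* We may assume $\mathbb E\varphi=0$. Put $p=\mathbb E[\varphi\mid X]$, $q=\mathbb E[\varphi\mid Y]$ and $R=\varphi-p-q$. These have mean zero, and $A=R+p$, $B=R+q$. Since $\mathbb E[pB]=\mathbb E[qA]=0$,

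$$
\mathbb E[AB]=\mathbb E[RB]=\mathbb ER^2+\mathbb E[(A-p)q]=\mathbb ER^2-\mathbb E[pq].
$$

Let $z=1+\mathbb Eg$, and define the symmetric bilinear form

$$
\Gamma(U,V)=\mathbb E[gUV]-\mathbb E[gU]\,\mathbb E[gV]/z.
$$

Under the probability measure $(1+g)\nu/z$, the variables $p$ and $q$ are independent. Thus $\mathbb E[(1+g)pq]=\mathbb E[gp]\,\mathbb E[gq]/z$, which says that

$$
-\mathbb E[pq]=\Gamma(p,q)=\Gamma(A-R,B-R).
$$

Put $\tilde R=R-\mathbb E[gR]/z$. Then $\Gamma(U,R)=\mathbb E[gU\tilde R]$ for every $U$. Since $\mathbb ER=0$, we also have $\mathbb ER^2+\Gamma(R,R)=\mathbb E[(1+g)\tilde R^2]$. Expanding and completing the square gives

$$
\begin{aligned}
\mathbb E[AB]&=\Gamma(A,B)+\mathbb E\big[(1+g)\tilde R^2-g(A+B)\tilde R\big]\\
&\ge\mathbb E\big[gAB-\tfrac14g^2(A+B)^2\big]-\mathbb E[gA]\,\mathbb E[gB]/z.
\end{aligned}
$$

The last integrand equals $(g-g^2/2)AB-\frac14g^2(A^2+B^2)$, and $0\le g-g^2/2\le g$. Finally, $z\ge1$ and $|\mathbb E[gA]\,\mathbb E[gB]|\le\frac12\mathbb E[g^2(A^2+B^2)]$. ∎

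**Lemma 2.** *If $K$ is PSD with unit diagonal, then for every $A\subseteq[n]$,*

$$
F_A=\int_0^\infty\log\frac{(1+s)^{|A|}}{\det(K_A+sI)}\,ds.
$$

*Proof.* For $\lambda\ge0$, as $T\to\infty$,

$$
\int_0^T\log\frac{1+s}{\lambda+s}\,ds=\lambda\log\lambda+(1-\lambda)(1+\log T)+o(1).
$$

Sum over the eigenvalues of $K_A$, whose total is $|A|$. ∎

### A.2 Proposition Proofs

#### Proof of Proposition 2

Let $D_i\varphi=\varphi-\mathbb E_\pi[\varphi\mid x_{-i}]$. This is an orthogonal projection in $L^2(\pi)$. Put $\omega=\rho+\frac32\rho^2$.

Fix $i\ne j$ and condition on the other coordinates. Since $g_{ij}\le\rho<1$, assumption 1 allows us to apply Lemma 1 with $A=D_i\varphi$ and $B=D_j\varphi$. Assumptions 2 and 3 give

$$
g_{ij}|AB|\le\tfrac\rho2(a_{ij}A^2+a_{ji}B^2),\qquad g_{ij}^2\le\rho^2\min(a_{ij},a_{ji}).
$$

Averaging over the other coordinates, we obtain

$$
\langle D_i\varphi,D_j\varphi\rangle\ge-\tfrac\omega2\,\mathbb E_\pi\big[a_{ij}(D_i\varphi)^2+a_{ji}(D_j\varphi)^2\big].
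$$

Let $\mathcal L=\sum_iD_i$. Sum over ordered pairs and apply assumption 3 inside the expectation:

$$
\|\mathcal L\varphi\|^2\ge(1-\omega)\sum_i\|D_i\varphi\|^2=(1-\omega)\langle\varphi,\mathcal L\varphi\rangle.
$$

The bounded PSD operator $\mathcal L$ therefore has no spectrum in $(0,1-\omega)$. A function in its kernel is, for each $i$, almost surely a function of $x_{-i}$. As $\pi$ is equivalent to a product measure, such a function is constant. Hence $\langle\varphi,\mathcal L\varphi\rangle\ge(1-\omega)\operatorname{Var}_\pi\varphi$. ∎

#### Proof of Proposition 3

The inverse of a principal block $G_A$ of $G$ is a Schur complement of $K+sI$. Together with $G\preceq I/s$, this gives

$$
sI\preceq(G_A)^{-1}\preceq K_A+sI.\tag{2}
$$

*The sum rule.* Since $G'=-G^2$,

$$
\sum_{j\ne i}\frac{G_{ij}^2}{G_{ii}^2}=\frac{(G^2)_{ii}}{G_{ii}^2}-1=\frac d{ds}\Big(\frac1{G_{ii}}-s\Big).
$$

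By (2), $1/G_{ii}-s\in[0,1]$. Integration gives $\sum_{j\ne i}a_{ij}\le1$.

*The uniform bound.* Put $\kappa(s)=G_{ij}/\sqrt{G_{ii}G_{jj}}$. Lemma 2 and Jacobi's identity for complementary minors give

$$
f_{ij}=\int_0^\infty-\log(1-\kappa^2)\,ds\ge0.
$$

By (2), $(G_{\{i,j\}})^{-1}=sI+N$, where $N$ is PSD with diagonal entries at most $1$. Therefore

$$
\kappa^2=\frac{N_{12}^2}{(s+N_{11})(s+N_{22})}\le\frac1{(1+s)^2}.\tag{3}
$$

It follows that $f_{ij}\le\int_1^\infty-\log(1-u^{-2})\,du=2\log2$.

*A derivative bound.* We claim that

$$
|s\kappa'(s)|\le\tfrac12(1-\kappa^2).\tag{4}
$$

Let $B=G_{\{i,j\}}$ and $E=-sB'$. Since $0\preceq sG^2\preceq G$, we have $0\preceq E\preceq B$. Conjugating by a constant positive diagonal matrix changes neither this relation nor $\kappa$. We may thus assume that $B$ has unit diagonal at the given $s$.

Let $E_\pm$ be the quadratic form of $E$ at $(1,\pm1)/\sqrt2$, so that $0\le E_\pm\le1\pm\kappa$. Then

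$$
-s\kappa'=E_{12}-\tfrac\kappa2(E_{11}+E_{22})=\tfrac12\big[(1-\kappa)E_+-(1+\kappa)E_-\big],
$$

which proves (4).

*The weighted bound.* Let $h(u)=-\log(1-u^2)-u^2+|u|^3/4$. Then $|h'(u)|=2|u|^3/(1-u^2)+3u^2/4$. By (3), $s\,h(\kappa(s))$ tends to zero both at $0$ and at $\infty$. Integration by parts and (4) give

$$
\int_0^\infty h(\kappa)\,ds=-\int_0^\infty s\,h'(\kappa)\kappa'\,ds\le\int_0^\infty\Big[|\kappa|^3+\tfrac38\kappa^2(1-\kappa^2)\Big]ds.
$$

Consequently,

$$
f_{ij}\le\int_0^\infty\kappa^2\Big[1+\tfrac34|\kappa|+\tfrac38(1-\kappa^2)\Big]ds\le\tfrac74\int_0^\infty\kappa^2\,ds,
$$

because the bracket increases with $|\kappa|\in[0,1]$. Finally, $\kappa^2=|G_{ij}/G_{ii}|\cdot|G_{ij}/G_{jj}|$, so Cauchy–Schwarz bounds the last integral by $\sqrt{a_{ij}a_{ji}}$. ∎

#### Proof of Proposition 1

(a) By Lemma 2, $F-F_{-i}=\int_0^\infty\log\big((1+s)G_{ii}\big)\,ds$. Write $K$ as the Gram matrix of unit vectors $v_1,\dots,v_n$, and let $\Sigma=\sum_{j\ne i}v_jv_j^\top\preceq(n-1)I$. The Schur complement formula gives

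$$
\frac1{G_{ii}}=s+s\,v_i^\top(\Sigma+sI)^{-1}v_i\in\Big[s+\frac{s}{n-1+s},\ s+1\Big].
$$

The lower endpoint is attained for every $s$ when all the vectors coincide. Hence

$$
0\le F-F_{-i}\le n\log n-(n-1)\log(n-1)\le\log(en).\tag{5}
$$

Propose $x_i\sim P_i$ and accept with probability $e^{-\beta(F-F_{-i})}\ge(en)^{-\beta}$. The accepted output has the required law.

(b) We adapt the standard analysis of greedy load balancing (Awerbuch et al., 1995). Draw $x\sim Q$ and, independently, $y\sim\pi_\beta$. For a subcollection $U$ of the resulting $2n$ prompt–output pairs, write $F(U)$ for $\operatorname{Tr}(K_U\log K_U)$. Since $f_{ij}\ge0$ for every Gram matrix of unit vectors, the increment of $F$ from adding a pair grows with the collection.

Given $x_{<i}$, the $i$-th step minimizes

$$
\beta\,\mathbb E_{z\sim\mu}\big[F(x_{<i},z)-F(x_{<i})\big]+\operatorname{KL}(\mu\|P_i)
$$

over laws $\mu$. Compare it with the marginal law of $y_i$ and sum over $i$. The marginal divergences sum to at most $\operatorname{KL}(\pi_\beta\|P)$, since $P$ is a product. Also,

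$$
\sum_i\big[F(x_{<i},y_i)-F(x_{<i})\big]\le\sum_i\big[F(x,y_{\le i})-F(x,y_{<i})\big]=F(x,y)-F(x).
$$

Concavity of von Neumann entropy, applied to the two empirical feature covariances, gives $F(x,y)\le F(x)+F(y)+2n\log2$. Thus

$$
\beta\,\mathbb E_QF+\operatorname{KL}(Q\|P)\le\beta\,\mathbb E_{\pi_\beta}F+\operatorname{KL}(\pi_\beta\|P)+\beta n\log4.
$$

Divide by $\beta n$. ∎

### A.3 Proof of Theorem 1

(a) The density of $\pi_\beta$ is proportional to $e^{-\beta F}\in[n^{-\beta n},1]$. Put $g_{ij}=e^{\beta f_{ij}}-1$. Then

$$
(1+g_{ij})e^{-\beta F}=e^{-\beta F_{-i}}\cdot e^{-\beta(F_{-j}-F_{-ij})},
$$

which is assumption 1 of Proposition 2. Convexity of the exponential on $[0,2\log2]$ and Proposition 3 give

$$
g_{ij}\le\frac{4^\beta-1}{2\log2}f_{ij}\le\frac{7(\sqrt2-1)}{8\log2}\sqrt{a_{ij}a_{ji}}\le0.523\sqrt{a_{ij}a_{ji}}.
$$

Assumption 3 is the sum rule. With $\rho=0.523$, we have $1-\rho-\frac32\rho^2>0.066>1/16$.

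(b) Since $dP/d\pi_\beta\le n^{\beta n}$, the initial $\chi^2$-divergence is at most $n^{\beta n}$. Apply (a) and the inequality $\operatorname{KL}\le\chi^2$.

(c) Put $\ell=\log(en)$, $T=\lceil\sqrt n\,\ell\rceil$, $\delta=\beta/T$ and $Z(b)=\mathbb E_Pe^{-bF}$. By (5), changing one output moves $F$ within an interval of length $\ell$. Part (a) therefore gives

$$
(\log Z)''(b)=\operatorname{Var}_{\pi_b}F\le4n\ell^2\qquad(0<b\le\beta).
$$

For $b=j\delta$ with $1\le j<T$, it follows that

$$
1+\chi^2(\pi_b\|\pi_{b+\delta})=\frac{Z(b-\delta)Z(b+\delta)}{Z(b)^2}\le e^{4n\ell^2\delta^2}\le e^{1/4}.
$$

The same bound holds for $\pi_0=P$, by the bounded-differences inequality $\mathbb E_Pe^{\pm\delta(F-\mathbb E_PF)}\le e^{n\ell^2\delta^2/8}$.

Run $\lceil16n\log(T/\varepsilon)\rceil$ steps at each strength $\delta,2\delta,\dots,\beta$. If a stage starts exactly at the previous target, it ends within total variation distance $\varepsilon/T$ of its own target. Markov kernels contract total variation, so the errors sum to at most $\varepsilon$. ∎

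## B Proofs for Section 6

### B.1 Encoding Formulas as Instances

Call a CNF formula *$b$-regular* if each clause has two or three literals on distinct variables, and each variable occurs in exactly $b\ge1$ clauses. A formula with $m$ clauses then has at most $3m$ variables. Put $r=b+1$.

**Lemma 3.** *Fix $b$ and $\xi\in(0,1)$. Suppose that the score is Conditional-RKE and $\beta>0$, or that it is Conditional-Vendi and $\beta\ge r(1+4\log3)/\xi$. There is $C=C(\beta,b,\xi)$ such that every $b$-regular formula with $m$ clauses can be converted, in polynomial time, into a finite instance with $m\le n\le Cm$ prompts and a polynomial-time map $\operatorname{dec}$ from batches to assignments, with these properties:*

1. *Changing one output changes at most one decoded variable.*
2. *Let $\mathrm{Bad}$ be the event that the decoded assignment violates at least $\xi m$ clauses. For every satisfying assignment $a$,*
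$$\pi_\beta(\mathrm{Bad})\le e^{-m}\,\pi_\beta(\operatorname{dec}=a).$$

*Proof for Conditional-RKE.* We choose constants $q$, $L$ and $M$, in that order, depending only on $\beta,b,\xi$.

**Step 1: a quadratic form.** Each *active* prompt $i$ has unit vectors $h_i$ and $w_i$, taken from two fixed orthogonal subspaces. Its output is $(h_i+\sigma_iw_i)/\sqrt2$, where the sign $\sigma_i$ is uniform unless declared fixed. Call $h_i\otimes w_i$ its *direction*. The active prompts contribute

$$
E(\sigma)=E_0+\tfrac12\|W\|^2,\qquad W=\sum_i\sigma_i\,h_i\otimes w_i,
$$

to $\|K\|_F^2$, where $E_0$ does not depend on $\sigma$. We first analyze the law $\tilde\pi\propto e^{-\beta E}P\propto e^{-\gamma\|W\|^2}P$, where $\gamma=\beta/2$.

**Step 2: the active prompts.** Let $e$ range over variables and clauses, and take orthonormal vectors $h_e$. In the second subspace, take orthonormal vectors $w_c$ for clauses $c$, and $w_{v,k}$ for variables $v$ and $1\le k\le q^2$. Put $w_v=q^{-1}\sum_kw_{v,k}$.

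Let $N(v)$ consist of $v$ and its $b$ clauses. Set $\epsilon_{ve}=-1$ if $e$ is a clause containing $\neg v$, and $\epsilon_{ve}=1$ for the other $e\in N(v)$. There are three kinds of active prompts.

- Each variable $v$ has $rq$ prompts with $h=r^{-1/2}\sum_{e\in N(v)}\epsilon_{ve}h_e$ and $w=r^{-1/2}\sum_{e\in N(v)}w_e$. Let $y_v\in[-1,1]$ be their average sign. Decode $v$ as true exactly when $y_v>0$.
- Each clause $c$ has $2q$ free prompts and $(4-|c|)q$ prompts with fixed sign $-1$, all in direction $h_c\otimes w_c$. Write the sum of the free signs as $qs_c$, so that $s_c\in[-2,2]$.
- There is a *buffer* of $L$ prompts, with $L$ odd, in each direction $h_v\otimes w_{v,k}$. There is also one in each *cross direction* $h_e\otimes w_{e'}$, where $e\ne e'$ lie in a common $N(v)$. There are at most $3r^2m$ cross directions.

The clause and buffer directions are orthonormal, and $W$ lies in their span. Write $Z$ for the sum of the signs in the relevant buffer. The coordinate of $W$ along $h_v\otimes w_{v,k}$ is $y_v+Z$. Its coordinate along $h_c\otimes w_c$ is $q\Lambda_c$, where

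$$
\Lambda_c=\sum_{v\in c}\epsilon_{vc}y_v+s_c-(4-|c|).
$$

Along a cross direction it is $u+Z$, where $u$ depends only on $y$ and $|u|\le3q$.

**Step 3: summing over the buffers.** Let

$$
\theta_L(u)=\frac{\mathbb Ee^{-\gamma(Z+u)^2}}{\mathbb Ee^{-\gamma(Z+1)^2}},
$$

where $Z$ is a sum of $L$ independent uniform signs. By symmetry, $\theta_L(\pm1)=1$. Under $\tilde\pi$, the non-buffer signs have density, relative to $P$, proportional to

$$
\Psi=\prod_v\theta_L(y_v)^{q^2}\ \prod_{\text{cross}}\theta_L(u)\ \prod_ce^{-\gamma q^2\Lambda_c^2}.
$$

For odd $z$, the ratio $\Pr(Z=z)/\Pr(Z=1)$ is at most $1$ and tends to $1$ as $L\to\infty$. Hence $\theta_L$ converges, uniformly on bounded sets, to the $2$-periodic function

$$
\theta(u)=\frac{\sum_{z\text{ odd}}e^{-\gamma(z+u)^2}}{\sum_{z\text{ odd}}e^{-\gamma(z+1)^2}}.
$$

By Poisson summation, $\theta(u)=\sum_{j\ge0}\alpha_j\cos(\pi j(u-1))$ with every $\alpha_j>0$. So $0<\theta\le1$, and $\theta=1$ only at odd integers. There are therefore $\eta>0$ and $\theta_0\in(0,1)$, depending only on $\beta$, with $\theta\ge2\theta_0$ everywhere and $\theta\le e^{-2\eta}$ on $[-\frac23,\frac23]$. Given $q$, choose $L$ so that

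$$
\theta_0\le\theta_L\le e^{1/q^2}\ \text{ on }[-3q,3q],\qquad\theta_L\le e^{-\eta}\ \text{ on }[-\tfrac23,\tfrac23].
$$

**Step 4: comparing weights.** For a satisfying assignment $a$, set $y_v=\pm1$ accordingly. Each clause then has a value $s_c\in\{-2,0,2\}$ with $\Lambda_c=0$. This gives a choice of non-buffer signs with $P$-probability at least $2^{-(3r+2)qm}$ and with $\Psi\ge\theta_0^{3r^2m}$.

Now suppose that the decoded assignment violates $c$. Then either some $v\in c$ has $|y_v|\le\frac23$, or every $v\in c$ has $\epsilon_{vc}y_v<-\frac23$. In the second case $\Lambda_c<|c|/3-2\le-1$. Each variable lies in $b$ clauses, so on $\mathrm{Bad}$,

$$
\Psi\le\exp\big(3m+3r^2m-\xi q^2m\min\{\gamma,\eta/b\}\big).
$$

The negative term is quadratic in $q$, while all other exponents in this step are at most linear in $q$. For a large enough constant $q$,

$$
\tilde\pi(\mathrm{Bad})\le e^{-2m}\,\tilde\pi(\operatorname{dec}=a).\tag{6}
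$$

**Step 5: passing to $\pi_\beta$.** With $q$ and $L$ fixed, there are $n_0=O(m)$ active prompts. Each has nonzero kernel value with only $O(1)$ others, so $0\le E=O(m)$ uniformly in $\sigma$.

Add $N=Mm$ prompts with deterministic orthonormal outputs, orthogonal to all active outputs. Then $n=n_0+N$ and $\pi_\beta\propto(1+E/N)^{-\beta n}P$. For a large enough constant $M$,

$$
\big|n\log(1+E/N)-E\big|\le\frac{n_0E}N+\frac{nE^2}{2N^2}\le\frac m{2\beta}.
$$

Ratios of probabilities under $\pi_\beta$ and under $\tilde\pi$ thus differ by a factor of at most $e^m$. Property 2 follows from (6), and property 1 holds by construction. ∎

*Proof for Conditional-Vendi.* Take orthonormal vectors $e_v$ for variables, and $e_{c,v}$ for $v\in c$. Each clause $c$ has one prompt, whose output is uniform on $\{e_{c,v}:v\in c\}$. Each variable $v$ has one prompt with two equiprobable outputs, one for each truth value. The output for a given value is

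$$
r^{-1/2}\sum_c e_{c,v}+\zeta e_v,
$$

where the sum is over clauses in which this value falsifies the literal of $v$, and $\zeta>0$ makes it a unit vector. Decode each variable from its own output. Here $n\le4m$.

Call a pair $(c,v)$ a *conflict* if $c$ outputs $e_{c,v}$ and the literal of $v$ in $c$ is false. The off-diagonal entries of $K$ equal $r^{-1/2}$ on conflicts and vanish elsewhere. The conflicts form disjoint stars centered at variables. A star with $j$ edges has eigenvalues $1\pm\sqrt{j/r}$, and its other eigenvalues equal $1$. Since $(1+z)\log(1+z)+(1-z)\log(1-z)\ge z^2$ on $[0,1]$, we get

$$
F\ge\frac{\#\text{conflicts}}{r}.
$$

Every violated clause has a conflict, so $F\ge\xi m/r$ on $\mathrm{Bad}$. A satisfying assignment $a$ extends to a batch with $F=0$ and $P$-probability at least $3^{-4m}$. Hence

$$
\frac{\pi_\beta(\mathrm{Bad})}{\pi_\beta(\operatorname{dec}=a)}\le3^{4m}e^{-\beta\xi m/r}\le e^{-m}.\qquad∎
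$$

### B.2 Proof of Theorems 2 and 3

We apply Lemma 3 with two absolute choices of $(b,\xi)$. For Theorem 3, let $\beta_1$ be the larger of the two resulting thresholds.

(a) There are constants $d$ and $h>0$, and $d$-regular simple graphs with arbitrarily many vertices, in which every set $U$ of at most half the vertices has at least $h|U|$ outgoing edges (Hoory et al., 2006). Take such a graph on $V$ vertices. For each edge $uv$, include the clauses $u\vee\neg v$ and $\neg u\vee v$. The formula is $2d$-regular and has $m=dV$ clauses. Both constant assignments satisfy it. An assignment with exactly $\lfloor V/2\rfloor$ true variables violates at least $\xi m$ clauses, where $\xi=h/(3d)$.

Let $\mathcal A$ be the event that at most $\lfloor V/2\rfloor$ decoded variables are true. By property 1, a step can leave $\mathcal A$ only from $\mathrm{Bad}$. By property 2, both $\mathcal A$ and its complement have probability at least $e^m\pi_\beta(\mathrm{Bad})$. Using the indicator of $\mathcal A$ as a test function gives

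$$
\operatorname{gap}(\pi_\beta)\le\frac{\pi_\beta(\mathrm{Bad})}{\pi_\beta(\mathcal A)\,\pi_\beta(\mathcal A^c)}\le2e^{-m}.
$$

Since $n\le Cm$, this is at most $e^{-n/(2C)}$ for large $m$.

(b) Feige (1998) proved that, for some absolute $\xi>0$, the following problem is NP-hard. Given a 3-CNF formula with three distinct variables per clause and exactly five occurrences of each variable, distinguish the case that it is satisfiable from the case that every assignment violates at least a $\xi$ fraction of the clauses.

Apply Lemma 3 with $b=5$, and let $\varepsilon\le1/(4\beta C)$. Suppose that the algorithm in (b) exists, and run it on the resulting instance. By (1), its output law satisfies $\operatorname{KL}(Q\|\pi_\beta)\le\beta n\varepsilon\le m/4$.

If the formula is satisfiable, then $\pi_\beta(\mathrm{Bad})\le e^{-m}$. Data processing for the indicator of $\mathrm{Bad}$ gives

$$
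m\,Q(\mathrm{Bad})\le\operatorname{KL}(Q\|\pi_\beta)+\log2.
$$

So for $m\ge3$, with probability at least $1/2$, the decoded assignment violates fewer than $\xi m$ clauses. In the other case no such assignment exists. Counting violated clauses therefore solves an NP-hard problem in polynomial time with one-sided error, and $\mathrm{NP}=\mathrm{RP}$.

Taking the smaller of the values of $\varepsilon$ from (a) and (b) completes the proof. ∎
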